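# AlignEP: Provable Expectation Propagation with Log-concave Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation propagation (EP) is a standard method for approximating a posterior by a Gaussian. For log-concave likelihoods, such as the probit, two questions have been open for about twenty years: whether EP has a unique fixed point, and whether it always converges, as Csató conjectured. We settle both for a Gaussian prior with scalar likelihood factors. The fixed point exists and is unique, with no smoothness or large-sample assumption. The convergence conjecture is false, already for zero-mean Gaussian process probit classification, and no fixed damping factor works for all log-concave models. We then propose AlignEP, which reaches the EP fixed point at a global linear rate when the log-likelihoods have bounded curvature, even with outdated site information. As in federated contrastive learning, we freeze a statistic of the other participants so that local gradients add up to the global one. With the right frozen statistic, the EP free energy becomes geodesically convex.

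## 1 Introduction

EP (Opper & Winther, 2000; Minka, 2001) replaces each likelihood factor, or *site*, by a Gaussian factor. It repeatedly refits one site against the product of all the others. It is used for Gaussian process (GP) classification (Rasmussen & Williams, 2006), sparse linear models (Seeger, 2008) and Gaussian probabilities of polytopes (Cunningham et al., 2011). The sites in all these applications are log-concave.

However, little is guaranteed about the iteration. Rasmussen & Williams (2006, Sec. 3.6) record a conjecture of Csató that EP converges whenever the likelihood is log-concave. It has not even been known whether two convergent runs must return the same answer.

The *main obstacle* is the shape of the EP free energy. It subtracts one Gaussian negative entropy per site, so in moment coordinates it is only a difference of convex functions. Existing analyses therefore stop at an unspecified stationary point, or work in a large-data limit. Table 1 compares them with this work.

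**Table 1.** Guarantees for EP with log-concave sites.

| | Setting | Unique fixed point | Global linear rate |
|---|---|---|---|
| Double-loop methods | any sample size | × | × |
| Dehaene & Barthelmé | smooth sites, large data | localized only | × |
| This work | any sample size | √ | √ (AlignEP, bounded curvature) |

EP resembles FedSC (Jing et al., 2024), a federated self-supervised learning method. Its clients interact through a sum of correlation matrices. Each client freezes the part contributed by the others, and the local objectives are arranged so that their gradients sum to the global gradient. The age of the shared matrices is then charged to the movement of the iterates. EP sites also interact through a sum of rank-one matrices, and each site sees that sum with its own term removed. This suggests treating sites as clients.

**Contribution.** We build aligned local objectives for EP and obtain four results.

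- **Uniqueness.** Every model with a Gaussian prior and scalar log-concave sites has exactly one EP fixed point (Theorem 6.4).
- **Global convergence.** Under bounded curvature, AlignEP converges linearly to that point for any schedule with bounded delays (Theorem 6.6).
- **Local stability.** The fixed point locally attracts conventional EP once the damping is strong enough for the given model (Theorem 6.7).
- **Counterexamples.** Sequential EP can oscillate forever from its usual initialization, which disproves Csató's conjecture (Theorems 7.1 and 7.2).

To our knowledge these results are new, although we have not surveyed EP papers that appeared after 2025.

## 2 Related Works

**Convergence of EP.** Double-loop algorithms decrease the free energy toward a stationary point (Heskes & Zoeter, 2002; Opper & Winther, 2005; Seeger & Nickisch, 2011). Seeger (2008) shows that log-concavity keeps site precisions nonnegative. Fletcher et al. (2016) treat strictly convex penalties, analyzing the mean and variance updates separately.

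Dehaene & Barthelmé (2015) locate the fixed points near the true moments for smooth, strongly log-concave sites. In later work (2018), they relate parallel and averaged EP to Newton's method and show that these variants can diverge from a poor start. This is the closest precursor of our counterexamples, which concern sequential EP from its default start. For Gaussian variational inference, which has a different objective, convexity under log-concavity is known (Challis & Barber, 2013).

**Shared and outdated statistics.** Our frozen local objective resembles that of FedSC, and AlignEP follows FedSC in its aggregation of aligned reports and its treatment of aging. Our server step resembles conjugate-computation variational inference (Khan & Lin, 2017). The last step of our rate proof is standard for incremental aggregated gradients (Aytekin et al., 2016).

**Log-concave inequalities.** Our convexity result rests on the improved Poincaré inequality behind the (B) theorem of Cordero-Erausquelin et al. (2004); see also Hargé (2008). We reprove the form we need by their method. Log-convexity of quadratic forms along matrix geodesics is familiar from covariance estimation (Wiesel, 2012).

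## 3 Preliminaries: Expectation Propagation

We consider the posterior

$$p(w)\propto\mathcal N(w;0,I_d)\prod_{j=1}^n\ell_j(a_j^Tw),\qquad \|a_j\|=1 .$$

Any Gaussian prior reduces to this form by affine changes of variables, under which EP is invariant.

EP replaces $\ell_j(f)$ by $\tilde\ell_j(f)=\exp(\nu_jf-\tau_jf^2/2)$. This gives $q=\mathcal N(m,\Sigma)$, where

$$P\triangleq\Sigma^{-1}=I+R,\qquad R=\sum_j\tau_ja_ja_j^T,\qquad Pm=\sum_j\nu_ja_j. \tag{1}$$

Write $\mu_j=a_j^Tm$ and $v_j=a_j^T\Sigma a_j$. The *cavity* of site $j$ is $\mathcal N(f;\mu_j,v_j)/\tilde\ell_j(f)$. It is proportional to

$$e^{h_j(f-\mu_j)-c_j(f-\mu_j)^2/2},\qquad h_j=\tau_j\mu_j-\nu_j,\qquad c_j=1/v_j-\tau_j .$$

The *tilted density* is the normalized product of the cavity and $\ell_j$. An EP update chooses $(\nu_j,\tau_j)$ so that the cavity times $\tilde\ell_j$ has the tilted mean and variance. With damping $\alpha\in(0,1]$, the parameters move a fraction $\alpha$ of the way to these values. *Sequential EP* starts from $\nu=\tau=0$ and sweeps the sites in a fixed order. *Parallel EP* updates all sites at once.

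If all $\tau_i\ge0$ and $R_{-j}=R-\tau_ja_ja_j^T$, the Sherman–Morrison formula gives

$$1/v_j-\tau_j=\big(a_j^T(I+R_{-j})^{-1}a_j\big)^{-1}\ge1. \tag{2}$$

## 4 Problem Formulation

The following assumption is in force throughout.

**Assumption 4.1.** Each $\ell_j=e^{-U_j}$ with $U_j:\mathbb R\to(-\infty,\infty]$ convex and lower semicontinuous, and the unnormalized posterior has positive mass.

This allows nonsmooth sites and indicators of intervals. Let $I_j$ be the interior of $\{\ell_j>0\}$. The set $\Omega=\{m:a_j^Tm\in I_j\text{ for all }j\}$ is open, convex and nonempty.

A *fixed point* is a pair $(\nu,\tau)$ with $P\succ0$ such that each tilted density exists and has mean $\mu_j$ and variance $v_j$. We ask whether there is exactly one fixed point, whether EP finds it, and how it can be found reliably.

When $c_j>0$, the tilted variance is at most $1/c_j$ (Lemma 6.1). Hence EP updates preserve $\tau\ge0$. Every fixed point also has $\tau_j=1/v_j-c_j\ge0$: this follows from the same bound if $c_j>0$, and is immediate otherwise. By (2), every fixed point satisfies

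$$1\le c_j\le1/v_j. \tag{3}$$

## 5 AlignEP: A Provable EP Method

For $\mu\in I_j$ and $c>0$, define

$$\Lambda_j(\mu,c)=\min_{h\in\mathbb R}\log\int\ell_j(f)\,e^{h(f-\mu)-c(f-\mu)^2/2}\,df. \tag{4}$$

The minimizer $H_j(\mu,c)$ is the tilt for which the normalized integrand has mean $\mu$. Let $V_j(\mu,c)$ be the variance of that density. Appendix A shows that these functions are smooth, that $V_j$ strictly decreases in $c$, and that $\partial_\mu\Lambda_j=-H_j$ and $\partial_c\Lambda_j=-V_j/2$.

The other sites enter the precision of site $j$ through $R_{-j}$. We freeze this information in the scale-free form $r_j=c_jv_j$, the share of the marginal precision that site $j$ does not supply. The local and global objectives are

$$\psi_j(\mu,v;r)=-\Lambda_j(\mu,r/v)+\tfrac12\log(2\pi v)+\tfrac12(1-r),$$

$$\mathcal L(\theta;r)=\underbrace{\tfrac12\big(\|m\|^2+\operatorname{Tr}\Sigma-\log\det\Sigma-d\big)}_{\mathrm{KL}(\theta)}+\sum_j\psi_j(\mu_j,v_j;r_j),$$

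where $\theta=(m,\Sigma)$, $m\in\Omega$, $\Sigma\succ0$ and $r\in(0,\infty)^n$. Maximizing over $r$ gives the free energy of Opper & Winther (2005), with cavity precisions restricted to be positive.

With $H_j$ and $V_j$ evaluated at $(\mu,c)$ and $c=r/v$, we have

$$\partial_\mu\psi_j=H_j,\qquad 2\partial_v\psi_j=\frac{1-cV_j}{v},\qquad 2\partial_r\psi_j=\frac{V_j}{v}-1. \tag{5}$$

In particular, $\mathcal L$ is strictly concave in $r$. Setting $h_j=\partial_\mu\psi_j$ and $\tau_j=2\partial_v\psi_j$, we obtain

$$\nabla_m\mathcal L=m+\sum_jh_ja_j,\qquad 2\nabla_\Sigma\mathcal L=I+\sum_j\tau_ja_ja_j^T-P. \tag{6}$$

**Proposition 5.1.** The fixed points of EP correspond bijectively to the stationary points of $\mathcal L$, through $r_j=c_jv_j$.

*Proof.* At a fixed point $c_j>0$ by (3). Moment matching says that $h_j=H_j(\mu_j,c_j)$ and $V_j(\mu_j,c_j)=v_j$. Thus $\partial_r\mathcal L=0$, and the quantities $h_j,\tau_j$ in (6) are those of Section 3. Both gradients in (6) then vanish by (1).

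Conversely, at a stationary point put $c_j=r_j/v_j$, $\tau_j=1/v_j-c_j$ and $\nu_j=\tau_j\mu_j-H_j(\mu_j,c_j)$. Then (5) gives moment matching and (6) gives (1). The two constructions are mutually inverse. ∎

### 5.1 Local Update

For $\epsilon\in(0,1]$, let

$$F_\epsilon(\theta)=\max_{r\in[\epsilon,1]^n}\mathcal L(\theta;r).$$

Since $cV_j\le1$, we have $\partial_r\psi_j\le0$ at $r=1$. The unique maximizer is therefore the smallest $r_j\ge\epsilon$ with $V_j(\mu_j,r_j/v_j)\le v_j$. By Danskin's theorem, $F_\epsilon$ is continuously differentiable, with gradient (6) at this maximizer. This is the alignment property: the sites' reports add up to the exact global gradient.

> **Algorithm 1: `CalSite`**$(j,\mu,v)$
> 1. Find the smallest $c\ge\epsilon/v$ with $V_j(\mu,c)\le v$.
> 2. Return $h=H_j(\mu,c)$ and $\tau=(1-cV_j(\mu,c))/v$.

### 5.2 Correlation Matrix Sharing

The server stores the latest report of each site and steps along the aggregate.

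> **Algorithm 2: `AlignEP`**
>
> Set $m^0=0$ and $P^0=I$. For $t=0,1,\dots$:
> 1. Select a set of sites, taking all of them when $t=0$.
> 2. Each selected site replaces $(\tilde h_j,\tilde\tau_j)$ by `CalSite`$(j,\mu_j^t,v_j^t)$.
> 3. Form $\tilde g=\sum_j\tilde h_ja_j$ and $\tilde R=\sum_j\tilde\tau_ja_ja_j^T$.
> 4. Set $m^{t+1}=m^t-\eta\Sigma^t(m^t+\tilde g)$ and $P^{t+1}=(1-\eta)P^t+\eta(I+\tilde R)$.

### 5.3 Comparison with existing EP schemes

Conventional EP fixes the cavity and computes new moments. AlignEP fixes the moments and solves for the cavity, which takes two nested scalar root searches within one site. Double-loop methods instead solve an inner problem that couples all sites.

## 6 Theoretical Analysis

We first prove uniqueness, then the rate of AlignEP, and finally local stability of conventional EP. All three rely on one variance inequality.

### 6.1 Uniqueness of the Fixed Point

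**Lemma 6.1.** Let $f$ have density proportional to $e^{-U(f)-cf^2/2}$, with $U$ convex and lower semicontinuous and $c>0$. Put $x=f-\mathsf Ef$ and $V=\mathsf Ex^2$. For all real $b_1,b_2$,

$$\mathsf{Var}(b_1x+b_2x^2)\le(b_1^2+2b_2^2V)/c .$$

In particular, $cV\le1$.

*Proof.* Rescale so that $c=1$. The Moreau envelopes of $U$ are convex, have Lipschitz derivatives and increase to $U$. By dominated convergence we may therefore assume that $W=U+f^2/2$ has a Lipschitz derivative. Also $W''\ge1$ almost everywhere.

Let $\varphi=b_1x+b_2(x^2-V)$, which has mean zero, and define

$$u(f)=e^{W(f)}\int_f^\infty\varphi e^{-W}=-e^{W(f)}\int_{-\infty}^f\varphi e^{-W}.$$

Then $\varphi=W'u-u'$. Use the first formula to the right of the mode and the second to its left. Strong convexity shows that $u$, and hence $u'$, grows at most polynomially. Integration by parts gives

$$\mathsf E\varphi^2=\mathsf E\varphi'u,\qquad \mathsf E\varphi^2=\mathsf Eu'^2+\mathsf EW''u^2 .$$

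Since $W''\ge1$, the Poincaré inequality $\mathsf{Var}\,u\le\mathsf Eu'^2$ holds (Brascamp & Lieb, 1976). The second identity thus yields $\mathsf E\varphi^2\ge(\mathsf Eu)^2+2\mathsf{Var}\,u$. Consequently,

$$\begin{aligned}\mathsf E\varphi^2&=2\mathsf E\varphi'u-\mathsf E\varphi^2\\&\le\big[2\,\mathsf E\varphi'\,\mathsf Eu-(\mathsf Eu)^2\big]+\big[2\,\mathsf{Cov}(\varphi',u)-2\mathsf{Var}\,u\big]\\&\le(\mathsf E\varphi')^2+\tfrac12\mathsf{Var}\,\varphi'=b_1^2+2b_2^2V.\qquad∎\end{aligned}$$

**Lemma 6.2.** The function $\Lambda_j$ is jointly concave in $(\mu,\log c)$.

*Proof.* Fix $(\mu,c)$ and a direction $(b,\gamma)$. Put $h=H_j(\mu,c)$, $x=f-\mu$ and

$$Q_s=h(x-sb)-\tfrac12ce^{s\gamma}(x-sb)^2 .$$

Then $\Lambda_j(\mu+sb,ce^{s\gamma})\le\log\int\ell_je^{Q_s}$, with equality at $s=0$. Both sides are smooth, so it suffices to show that the right side has nonpositive second derivative at $s=0$. There,

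$$\dot Q=-hb+cbx-\tfrac12c\gamma x^2,\qquad \mathsf E\ddot Q=-cb^2-\tfrac12c\gamma^2V_j .$$

The second derivative is $\mathsf{Var}\,\dot Q+\mathsf E\ddot Q$, which is at most zero by Lemma 6.1. ∎

Any two points $\theta,\theta'$ are joined by a *geodesic*

$$m_s=m+su,\qquad\Sigma_s=\Sigma^{1/2}e^{sX}\Sigma^{1/2},\qquad s\in[0,1], \tag{7}$$

where $u=m'-m$ and $X=\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$.

**Lemma 6.3.** For fixed $r$, each $\psi_j(\mu_j,v_j;r_j)$ is convex along (7), and

$$\frac{d^2}{ds^2}\mathrm{KL}(\theta_s)\ge\|u\|^2+\tfrac12\lambda_{\min}(\Sigma_s)\|X\|_F^2. \tag{8}$$

Hence $\mathcal L(\cdot\,;r)$ is strictly convex along nonconstant geodesics.

*Proof.* By Lemma 6.2, $\psi_j$ is convex in $(\mu,\log v)$. By (5) and Lemma 6.1, it is nondecreasing in $v$. Along (7), $\mu_j$ is affine. Moreover $v_j$ is a nonnegative combination of exponentials in $s$, so $\log v_j$ is convex. The composition is therefore convex.

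In the KL term, $\log\det\Sigma_s$ is affine. The second derivative of $\operatorname{Tr}\Sigma_s$ is $\operatorname{Tr}(X^2e^{sX/2}\Sigma e^{sX/2})$, and $e^{sX/2}\Sigma e^{sX/2}$ has the same spectrum as $\Sigma_s$. This gives (8). ∎

**Theorem 6.4.** Under Assumption 4.1, EP has exactly one fixed point.

*Proof.* *Uniqueness.* A stationary point of $\mathcal L$ is the unique minimizer in $\theta$, by Lemma 6.3, and the unique maximizer in $r$, by strict concavity. For two stationary points,

$$\mathcal L(\theta;r)\le\mathcal L(\theta';r)\le\mathcal L(\theta';r')\le\mathcal L(\theta;r')\le\mathcal L(\theta;r).$$

Equality holds throughout, so $\theta=\theta'$ and $r=r'$. Now apply Proposition 5.1.

*Existence.* By log-concavity, $\ell_j(f)\le e^{b_0+b_1f}$ for some constants $b_0,b_1$. Taking $h=-b_1$ in (4) gives

$$\psi_j(\mu,v;1)\ge-b_0-b_1\mu .$$

Thus $m$, $\Sigma$ and $\Sigma^{-1}$ are bounded on each sublevel set of $\mathcal L(\cdot\,;\mathbf 1)$. If $e$ is a finite endpoint of $I_j$, take $h=-b_1+1/(e-\mu)$ and drop the quadratic term in (4). This gives

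$$\Lambda_j(\mu,c)\le b_0+b_1\mu+1+\log|e-\mu| .$$

So $\mu_j$ also stays away from the endpoints, and the sublevel sets are compact.

Since $\Lambda_j$ decreases in $c$, we have $\mathcal L(\theta;\mathbf 1)\le F_\epsilon(\theta)\le\mathcal L(\theta;\mathbf 1)+n/2$. Every $F_\epsilon$ therefore attains its minimum in one compact set that does not depend on $\epsilon$. Choose $\epsilon$ below every value of every $v_j$ on that set.

At the minimizer, (6) gives $P=I+\sum_j\tau_ja_ja_j^T$ with $\tau_j=(1-c_jV_j)/v_j\ge0$, where $c_j=r_j/v_j$. By (2) and $V_j\le v_j$,

$$1\le1/v_j-\tau_j=c_jV_j/v_j\le c_j .$$

Hence $r_j\ge v_j>\epsilon$, which forces $V_j=v_j$. The point is stationary for $\mathcal L$, and Proposition 5.1 gives a fixed point. ∎

We write $\theta_*=(m_*,\Sigma_*)$ for the Gaussian at this fixed point.

### 6.2 Convergence of AlignEP

**Assumption 6.5.** Each $U_j$ is twice continuously differentiable on $\mathbb R$ with $U_j''\le\beta_j$. Every stored report is at most $D$ rounds old.

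Put $B=1+\sum_j\beta_j$. For GP probit classification with kernel matrix $K$, one can take $B=1+\operatorname{Tr}K$. For the logistic likelihood, one can take $B=1+\operatorname{Tr}K/4$.

**Theorem 6.6.** Let Assumptions 4.1 and 6.5 hold, and put $\epsilon=1/B$ and $F=F_\epsilon$. There is an absolute constant $c_0>0$ such that, for $0<\eta\le c_0/((D+1)(n+B))$, AlignEP satisfies

$$\begin{aligned}&\tfrac12\|m^t-m_*\|^2+\tfrac1{4B}\big\|\log(\Sigma_*^{-1/2}\Sigma^t\Sigma_*^{-1/2})\big\|_F^2\\&\qquad\le F(\theta^t)-F(\theta_*)\le(1-\eta/B)^t\big(F(\theta^0)-F(\theta_*)\big).\end{aligned}$$

Thus $\mathcal O\big((D+1)B(n+B)\log(1/\delta)\big)$ rounds reduce the gap by a factor $\delta$. As is usual for EP, the one-dimensional site computations are taken to be exact.

#### 6.2.1 Sketch of Proof

With fresh reports, the step is a natural gradient step on $F$. Geodesic convexity bounds the gap by $B/2$ times the squared norm of that gradient. The error from old reports is bounded by the distance traveled in the last $D$ rounds, and the descent in those rounds pays for it. Appendix B gives the full proof.

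### 6.3 Stability of Conventional EP

**Theorem 6.7.** For every model satisfying Assumption 4.1 there is $\alpha_0>0$ with the following property. For $0<\alpha<\alpha_0$, both parallel and sequential EP with damping $\alpha$ converge linearly to the fixed point from a neighborhood of it.

The proof is in Appendix C. It uses the identity underlying FedSC, which writes a sum of squared inner products as the squared Frobenius norm of a correlation matrix.

## 7 Counterexamples

### 7.1 Probit Classification

**Theorem 7.1.** There is a GP probit classification problem, with zero prior mean and a positive definite kernel matrix, on which undamped sequential EP does not converge. With a nonzero prior mean, three observations suffice.

In the limit used below, EP becomes a pivoting rule for a linear complementarity problem. Such rules are known to be able to cycle (Stickney & Watson, 1978).

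*Proof.* *The update.* Let $\ell_j=\Phi$, the standard normal distribution function. For a cavity $\mathcal N(\bar\mu,\sigma^2)$, put $z=\bar\mu/\sqrt{1+\sigma^2}$, $\lambda=\Phi'(z)/\Phi(z)$ and $k=\lambda(z+\lambda)$. The tilted mean and variance are $\bar\mu+\sigma^2\lambda/\sqrt{1+\sigma^2}$ and $\sigma^2-\sigma^4k/(1+\sigma^2)$ (Rasmussen & Williams, 2006, Sec. 3.6). The new site is therefore

$$\tau=\frac{k}{1+\sigma^2(1-k)},\qquad\nu=\frac{\sqrt{1+\sigma^2}\,(kz+\lambda)}{1+\sigma^2(1-k)} .$$

As $z\to+\infty$, $(\nu,\tau)\to(0,0)$. As $z\to-\infty$, the expansion $\lambda=|z|+|z|^{-1}+\mathcal O(|z|^{-3})$ gives $(\nu,\tau)\to(0,1)$. Both limits are uniform for bounded $\sigma^2$. Call a site *off* or *on* if it is within $\delta$ of the first or the second limit, respectively.

*Three observations.* Let $f\sim\mathcal N(\rho b,K)$, where $\rho\ge1$ and

$$K=100G-I,\qquad G=\begin{pmatrix}1&-5&-2\\-5&26&12\\-2&12&9\end{pmatrix},\qquad b=\begin{pmatrix}-2\\9\\1\end{pmatrix}.$$

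All leading principal minors of $G$ equal $1$, and $\operatorname{Tr}G^{-1}=96$. Hence $K\succ0$.

Suppose the sites in a set $S\not\ni j$ equal $(0,1)$ and the remaining sites other than $j$ equal $(0,0)$. The cavity mean of $f_j$ is then $\rho\,(b_j-G_{jS}G_{SS}^{-1}b_S)$. Table 2 follows two sweeps, starting with all sites off.

**Table 2.** Two sweeps return EP to its initial pattern.

| Site $j$ | Other sites on | Cavity mean divided by $\rho$ | New state |
|---|---|---|---|
| 1 | none | $-2$ | on |
| 2 | 1 | $-1$ | on |
| 3 | 1, 2 | $-1$ | on |
| 1 | 2, 3 | $1/90$ | off |
| 2 | 3 | $23/3$ | off |
| 3 | none | $1$ | off |

The cavity mean divided by $\rho$ is a continuous function of $(\nu/\rho,\tau)$. Choose $\delta<1/4$ so that, for all $\rho\ge1$, it is within $1/400$ of the tabulated value whenever the other sites are on or off as listed. The cavity variances are at most $\max_jK_{jj}=2599$.

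Next choose $\rho$ so large that any cavity with $|\bar\mu|\ge\rho/200$ and $\sigma^2\le2600$ produces an on site if $\bar\mu<0$ and an off site if $\bar\mu>0$. By induction, all sites are on after odd sweeps and off after even sweeps.

*Zero mean.* Keep $\delta$ and $\rho$ fixed. Add independent latent values $g_1,\dots,g_N\sim\mathcal N(0,1)$, each with likelihood $\Phi(g_i)$, and set

$$\zeta=\frac1N\sum_ig_i,\qquad f=\sqrt\pi\rho\,\zeta\,b+\xi,$$

with $\xi\sim\mathcal N(0,K)$ independent. The joint prior is centered and nondegenerate. Each sweep visits the $g_i$ first.

Let $\pi_i\propto\mathcal N(0,1)\tilde\ell_i$, where $\tilde\ell_i$ is the current site of $g_i$. Its variance is at most $1$. We maintain two properties, both true initially: every $\pi_i$ has mean in $[-1,1]$, and the three original sites follow Table 2.

Integrating out $\xi$ turns the three original sites into a factor $\exp(b_1\zeta-b_2\zeta^2/2)$. Here $b_2\ge0$, and both coefficients are bounded independently of $N$. Under the other $\pi_{i'}$, the variable $\zeta-g_i/N$ is Gaussian with some mean $\bar\zeta\in[-1,1]$ and variance $\bar v$. The cavity of $g_i$ is thus proportional to

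$$\mathcal N(g_i;0,1)\exp\left(\frac{(b_1-b_2\bar\zeta)\,g_i/N-b_2g_i^2/(2N^2)}{1+b_2\bar v}\right).$$

For the cavity $\mathcal N(0,1)$, the tilted mean is $1/\sqrt\pi$. So each updated $\pi_i$ has mean $1/\sqrt\pi+\mathcal O(1/N)$, uniformly over all sweeps. The three original sites consequently see the prior $\mathcal N(\rho b+\mathcal O(1/N),K+\mathcal O(1/N))$. Since $1/90-1/400>1/200$ and $2599<2600$, both properties persist for large $N$. ∎

### 7.2 Impact of Damping

**Theorem 7.2.** For every $\alpha\in(0,1]$ there is a one-dimensional model with a Gaussian prior and two log-concave sites on which sequential EP with damping $\alpha$ does not converge.

*Proof.* Put $A=8/\alpha^2$ and $k=2(A+3)/\alpha^2$. Take the prior $\mathcal N(2\rho,1)$ and

$$U_1(f)=\tfrac k2(|f|-\rho)_+^2,\qquad U_2(f)=A\rho|f| .$$

Consider a cavity proportional to $\exp(\rho yf-cf^2/2)$, with $y$ bounded and $1\le c\le k+2$. As $\rho\to\infty$, the undamped updates are

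$$\begin{aligned}(\nu_1,\tau_1)&=(k\rho\operatorname{sign}y,\;k)+o(1)&&\text{if }|y|\ge c+\tfrac12,\\(\nu_2,\tau_2)&=(-A\rho\operatorname{sign}y,\;0)+o(1)&&\text{if }|y|\ge A+1.\end{aligned}$$

Indeed, the tilted mode lies on a quadratic or linear piece of $U_j$, at distance of order $\rho$ from the end of that piece. The tilted density is $1$-strongly log-concave. Its mean and variance therefore differ from those of the Gaussian given by that piece by $e^{-\Omega(\rho^2)}$, uniformly in $y$ and $c$.

Let $x_1=\nu_1/(k\rho)$ and $x_2=\nu_2/(A\rho)$. Site 1 sees $y=2+Ax_2$ and $c=1+\tau_2$. Site 2 sees $y=2+kx_1$ and $c=1+\tau_1$. The first update has $y=2$ and $c=1$, so it meets the condition above. Later updates meet their conditions, with $y$ having the sign of the other site's variable, as long as

$$\alpha^2/2\le|x_j|\le2,\qquad 0\le\tau_1\le k+1,\qquad 0\le\tau_2\le\tfrac12 \tag{9}$$

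for the sites already visited.

Ignoring the $o(1)$ terms, induction shows that after sweep $i$,

$$x_1=(-1)^{i-1}u_i,\qquad x_2=(-1)^iu_i,\qquad u_0=0,\quad u_{i+1}=\alpha-(1-\alpha)u_i .$$

Here $u_i\in[\alpha^2,\alpha]$ for $i\ge1$. Damping takes convex combinations, so the accumulated error never exceeds the largest error of a single undamped update. For large $\rho$, (9) therefore holds forever, and both $x_j$ change sign in every sweep. ∎

## 8 Conclusion

With a Gaussian prior and scalar log-concave sites, EP defines a single approximation, but its usual iteration may fail to find it. Freezing each site's share of the precision gives aligned local objectives that are geodesically convex. These yield uniqueness and a linearly convergent algorithm. We leave open uniqueness for vector-valued sites, and global convergence of conventional EP when the damping may depend on the model.

## 9 Impact Statements

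This work is theoretical. Its practical message is that, for the models considered, all EP runs that reach a fixed point return the same answer.

## Appendix A. Derivation of the Local Objective

We drop the site index. The integral in (4) is finite because $\log\ell$ has an affine majorant. Its logarithm is strictly convex in $h$. It is also coercive in $h$, because $\ell$ has mass on both sides of $\mu$. So the minimizer is unique, and it is smooth by the implicit function theorem. Differentiating at the minimizer gives $\partial_\mu\Lambda=-H$ and $\partial_c\Lambda=-V/2$.

Let $M_3$ and $M_4$ be the central moments of the tilted density, and let $x=f-\mu$. Up to a constant, its logarithm varies by $(dH+c\,d\mu)x-\tfrac12x^2dc$. Hence

$$d\mu=V(dH+c\,d\mu)-\tfrac12M_3\,dc,\qquad dV=M_3(dH+c\,d\mu)-\tfrac12(M_4-V^2)\,dc .$$

Solving these equations gives

$$H_\mu=\frac1V-c,\qquad H_c=\frac{M_3}{2V},\qquad V_\mu=\frac{M_3}V,\qquad V_c=-\frac{\kappa V^2}2, \tag{10}$$

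where $Z=x/\sqrt V$ and $\kappa=\mathsf E\big(Z^2-(\mathsf EZ^3)Z-1\big)^2$.

A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$, and its fourth moment is bounded by an absolute constant (Lovász & Vempala, 2007, Sec. 5). The quadratic defining $\kappa$ has real roots at least $2$ apart. With probability at least $1/2$, $Z$ is at distance at least $1/8$ from both roots, and then the quadratic has absolute value at least $1/8$. Thus

$$1/128\le\kappa\le C,\qquad|M_3|\le CV^{3/2}. \tag{11}$$

In particular, $V_c<0$. Here and below, $C$ denotes an absolute constant that may change between occurrences.

## Appendix B. Proof of Theorem 6.6

### B.1 Additional Notations

We use the coordinates $\theta=(m,P)$, with the inner product whose norm is

$$\|(u,Y)\|_P^2=u^TPu+\tfrac12\|\Sigma^{1/2}Y\Sigma^{1/2}\|_F^2 .$$

Let $h_j,\tau_j$ be the fresh reports at $\theta$, and let $R=\sum_j\tau_ja_ja_j^T$. By (6), the gradient of $F$ in this inner product is

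$$N(\theta)=\Big(\Sigma\big(m+\textstyle\sum_jh_ja_j\big),\;P-I-R\Big).$$

Write $L=n+B$ and $\Delta^t=\theta^{t+1}-\theta^t$. Then $\Delta^t=-\eta(N(\theta^t)+e^t)$, where

$$e^t=\sum_j\big((\tilde h_j-h_j)\Sigma^ta_j,\;-(\tilde\tau_j-\tau_j)a_ja_j^T\big).$$

### B.2 Lemmas

**Lemma B.1.** The outputs of `CalSite` satisfy $0\le\tau\le\beta_j$ and are locally Lipschitz in $(\mu,v)$. Almost everywhere,

$$|\partial_\mu h|\le\beta_j+C/v,\qquad|\partial_vh|+|\partial_\mu\tau|\le Cv^{-3/2},\qquad|\partial_v\tau|\le Cv^{-2}.$$

*Proof.* Write the tilted density as $e^{-W}$. Integration by parts and Cauchy–Schwarz give

$$1=(\mathsf E\,xW')^2\le V\,\mathsf EW'^2=V\,\mathsf EW''\le V(c+\beta_j).$$

With Lemma 6.1, this shows $0\le1/V-c\le\beta_j$. The selected $c$ satisfies $V\le v$ and $c\le1/v$. So $\tau=(V/v)(1/V-c)\in[0,\beta_j]$.

Locally, the selected $c$ is either $\epsilon/v$ or the maximum of $\epsilon/v$ and the smooth solution of $V(\mu,c)=v$. It is therefore locally Lipschitz. On either branch, (10) and (11) give $|\partial_\mu c|\le Cv^{-3/2}$ and $|\partial_vc|\le Cv^{-2}$. They also give

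$$0\le H_\mu\le\beta_j,\qquad|H_c|+|V_\mu|\le C\sqrt v,\qquad|V_c|\le Cv^2 .$$

The claimed bounds follow by the chain rule. ∎

By induction, all iterates satisfy $I\preceq P^t\preceq BI$. The fixed point satisfies the same bounds, since there $\tau_j=1/V_j-c_j\in[0,\beta_j]$. By (3), its ratios obey $1/B\le v_j\le r_j\le1$. Hence $\theta_*$ is a stationary point of $F$.

**Lemma B.2.** If $I\preceq P\preceq BI$, then the first inequality of Theorem 6.6 holds at $\theta$, and

$$F(\theta)-F(\theta_*)\le\tfrac B2\|N(\theta)\|_P^2 .$$

*Proof.* Along the geodesic between $\theta$ and $\theta_*$, each function $y^T\Sigma_s^{-1}y$ is convex in $s$. Thus $\Sigma_s\succeq I/B$. Also, $F-\mathrm{KL}$ is a maximum of functions that are convex along the geodesic. By (8), $F(\theta_s)$ is strongly convex in $s$ with modulus $\|u\|^2+\|X\|_F^2/(2B)$.

Starting the geodesic at $\theta_*$ gives the first claim. Starting it at $\theta$, its initial velocity $\xi$ has $\|\xi\|_P^2=u^TPu+\|X\|_F^2/2$, so the modulus is at least $\|\xi\|_P^2/B$. Therefore

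$$F(\theta_*)\ge F(\theta)-\|N\|_P\|\xi\|_P+\frac{\|\xi\|_P^2}{2B}\ge F(\theta)-\frac B2\|N\|_P^2.\qquad∎$$

**Lemma B.3.** Let $I\preceq P\preceq BI$, $P/2\preceq P'\preceq2P$ and $\Delta=\theta'-\theta$. Then

$$\sqrt{v_j}\,|h_j'-h_j|+v_j|\tau_j'-\tau_j|\le C(1+\beta_j)\|\Delta\|_P, \tag{12}$$

$$F(\theta')\le F(\theta)+\langle N(\theta),\Delta\rangle_P+CL\|\Delta\|_P^2. \tag{13}$$

*Proof.* Put $Y=\Sigma^{1/2}(P'-P)\Sigma^{1/2}$, so that $\Sigma'=\Sigma^{1/2}(I+Y)^{-1}\Sigma^{1/2}$. Then

$$|\mu_j'-\mu_j|\le\sqrt{v_j}\,\|\Delta\|_P,\qquad|v_j'-v_j|\le3v_j\|\Delta\|_P,\qquad v_j/2\le v_j'\le2v_j .$$

Since $v_j\le1$, Lemma B.1 gives (12). The same bound holds along the whole segment from $(\mu_j,v_j)$ to $(\mu_j',v_j')$. Integrating along it shows that the $j$-th term of $F$ increases by at most

$$h_j(\mu_j'-\mu_j)+\tfrac12\tau_j(v_j'-v_j)+C(1+\beta_j)\|\Delta\|_P^2 .$$

Add the KL term, using $\log\det(I+Y)\le\operatorname{Tr}Y$ and $\|m'-m\|\le\|\Delta\|_P$. This gives

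$$F(\theta')-F(\theta)\le\nabla_mF^T(m'-m)+\tfrac12\operatorname{Tr}\big((I+R)(\Sigma'-\Sigma)\big)+\tfrac12\operatorname{Tr}Y+CL\|\Delta\|_P^2 .$$

Finally, $\Sigma'-\Sigma=-\Sigma^{1/2}Y\Sigma^{1/2}+E$, where $E=\Sigma^{1/2}Y^2(I+Y)^{-1}\Sigma^{1/2}\succeq0$ and $\operatorname{Tr}E\le2\|Y\|_F^2$. The linear terms sum to $\langle N,\Delta\rangle_P$. Since $I+R\preceq BI$, the term with $E$ is at most $2B\|\Delta\|_P^2$. ∎

### B.3 Bounding the aging error

Step 4 of Algorithm 2 implies $(1-\eta)P^t\preceq P^{t+1}\preceq(1+\eta B)P^t$. For small $c_0$, we therefore have $P^t/2\preceq P^i\preceq2P^t$ whenever $t-D\le i\le t+1$. The corresponding norms agree within a factor of $2$.

Put $w_i=\|\Delta^i\|_{P^i}^2$, with $w_i=0$ for $i<0$. The $j$-th term of $e^t$ has norm at most $\sqrt{v_j}|\tilde h_j-h_j|+v_j|\tilde\tau_j-\tau_j|$. Apply (12) at the round in which that report was computed, sum over $j$, and use Cauchy–Schwarz. This yields

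$$\|e^t\|_{P^t}^2\le CL^2D\sum_{i=t-D}^{t-1}w_i. \tag{14}$$

### B.4 Combining the bounds

In the inner product at $P^t$,

$$\langle N,\Delta^t\rangle=-\frac\eta2\|N\|^2-\frac{w_t}{2\eta}+\frac\eta2\|e^t\|^2 .$$

Let $\delta_t=F(\theta^t)-F(\theta_*)$ and $\gamma=1-\eta/B$. For small $c_0$, Lemma B.2, (13) and (14) give

$$\delta_{t+1}\le\gamma\delta_t-\frac{w_t}{4\eta}+C\eta L^2D\sum_{i=t-D}^{t-1}w_i .$$

Multiply by $\gamma^{-(t+1)}$ and sum over $t<T$. Since $\gamma^{-D}\le2$, the coefficient of each $w_i$ is at most

$$\gamma^{-(i+1)}\Big(-\frac1{4\eta}+2C\eta L^2D^2\Big)\le0 .$$

Hence $\delta_T\le\gamma^T\delta_0$. ∎

## Appendix C. Proof of Theorem 6.7

All coefficients below are evaluated at the fixed point. Put

$$Z_j=\frac{a_j^Tw-\mu_j}{\sqrt{v_j}},\qquad T_j=\Big(Z_j,\frac{Z_j^2-1}{\sqrt2}\Big),\qquad z_j=\frac{\Sigma^{1/2}a_j}{\sqrt{v_j}} .$$

The $z_j$ are unit vectors. Under $q$, the covariance $\Gamma$ of $(T_1,\dots,T_n)$ has blocks $\Gamma_{ij}=\operatorname{diag}\big(z_i^Tz_j,(z_i^Tz_j)^2\big)$. Let $S_j$ be the covariance of $T_j$ under the tilted density. Lemma 6.1 gives $0\prec S_j\preceq I/r_j$.

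**Linearization.** Perturb $\log\tilde\ell_j$ by $x_j^TT_j$ with $x_j\in\mathbb R^2$, and put $y=\Gamma x$. To first order, $\mathsf E_qT_j$ changes by $y_j$. Since $\Gamma_{jj}=I$, the natural parameter of the $j$-th marginal also changes by $y_j$. That of the cavity changes by $y_j-x_j$, and that of the moment-matched Gaussian changes by $S_j(y_j-x_j)$. The undamped increment of site $j$ is therefore

$$(Jx)_j=(S_j-I)y_j-S_jx_j .$$

**Coupling between sites.** For complex $x$, put $u=\sum_jx_{j1}z_j$ and $Q=\sum_jx_{j2}z_jz_j^T$. Then

$$x^*\Gamma x=\|u\|^2+\|Q\|_F^2,\qquad y_j=(z_j^Tu,\;z_j^TQz_j).$$

Since $1-r_j=\tau_jv_j$, equation (1) gives $\sum_j(1-r_j)z_jz_j^T=I-\Sigma\preceq\omega I$, where $\omega=1-\lambda_{\min}(\Sigma)<1$. Using $|z_j^TQz_j|\le\|Qz_j\|$, we obtain

$$\sum_j(1-r_j)\|y_j\|^2\le\omega\,x^*\Gamma x. \tag{15}$$

**Spectrum.** Suppose $Jx=\lambda x$ with $\operatorname{Re}\lambda\ge0$. Then $x_j=(S_j+\lambda I)^{-1}(S_j-I)y_j$. Every eigenvalue $\sigma$ of $S_j$ satisfies

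$$\operatorname{Re}\frac{\sigma-1}{\sigma+\lambda}\le\max\{0,1-1/\sigma\}\le1-r_j .$$

By (15), $x^*\Gamma x=\operatorname{Re}\,y^*x\le\omega\,x^*\Gamma x$. Thus $x^*\Gamma x=0$, so $y=0$ and then $x=0$. All eigenvalues of $J$ therefore have negative real part.

A parallel step has Jacobian $I+\alpha J$, and a sequential sweep has Jacobian $I+\alpha J+\mathcal O(\alpha^2)$. For small $\alpha$, both have spectral radius below one, which gives local linear convergence. ∎
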